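# How Fast Can Reflection Be? Tight Round Complexity of Policy Optimization with Finite-Precision Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration finds an $\varepsilon$-optimal policy in $O(H\ln(1/\varepsilon))$ rounds of evaluation, where $H=1/(1-\gamma)$. Reflective Policy Optimization proposes to converge faster by using $k$ state-action pairs of a trajectory jointly. We determine the best possible speed in an oracle model for finite discounted MDPs with $m$ actions and values in $[0,1]$. In each round, a method evaluates one policy, possibly with several state-dependent reward bonuses. It receives the conditional expectations behind the $k$-ratio surrogates, to any precision that is fixed independently of the number of states. For $\gamma\ge1/2$ and $\varepsilon\le1/16$, the optimal number of rounds is
$$\Theta\left(\left\lceil\frac{H\ln(1/\varepsilon)}{k\,(1+\log_m H)}\right\rceil\right).$$
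For fixed $k$ and $m$, the leading constant is $1$ as $H\to\infty$ and $\varepsilon\to0$. In this limit, reflection gains exactly a factor $k$ over the best value-function method. That method is a logarithmic variant of soft policy iteration, and it gains a factor $\log_m H$ over policy iteration. The results count rounds, not samples or running time.

## 1. Introduction

On-policy methods such as TRPO and PPO (Schulman et al., 2015; 2017) alternate between evaluating a policy and improving it. Their idealized forms, policy iteration and policy mirror descent, shrink the optimality gap by the discount factor $\gamma$ in each round. Johnson et al. (2023) proved that no choice of step sizes gives policy mirror descent a better rate that is independent of the number of states.

Gan et al. (2024) asked whether the value function alone offers the fastest route to convergence. Their Reflective Policy Optimization (RPO) multiplies a later advantage by the importance ratios of $k$ state-action pairs. They argued for acceleration from a shrinking solution space, but gave no rate. Their question has two parts: how fast is the best value-function method, and how much does reflection add?

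Their cliff example suggests an answer to both. Suppose that an agent has mastered the last part of a narrow path and acts uniformly before it. At $d$ steps from the mastered part, the correct action has an advantage of about $m^{-d}$. A method that responds to signals of size $1/H$ might therefore learn $\log_m H$ steps per round. Each further ratio might carry the signal back by the same distance again. The difficulty is that, in a general MDP, such small signals can point the wrong way.

We show that this picture gives the exact worst-case answer in the model of Section 3. There, critics have finite precision and may include state-dependent bonuses.

- **A faster value-function method.** For $m\le H$, a logarithmic update needs about $H\ln(1/\varepsilon)/\log_m H$ evaluations of an entropy-regularized critic. Inverse polynomial precision suffices (Theorem 4.2).
- **A $k$-fold gain from reflection.** One round with $k$ ratios can simulate $k$ rounds of this method, or of policy iteration, without a trust region (Theorem 4.3).
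- **A matching lower bound.** No method in the model improves on these rates by more than a constant factor, whatever its memory, randomness or computing power (Theorem 5.1).

## 2. Preliminaries

### 2.1 Markov Decision Process

Let $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be a finite MDP with $|\mathcal A|=m\ge2$ and $H=1/(1-\gamma)\ge2$. We scale rewards to $[0,1-\gamma]$, so the value functions $V^\pi$ and $Q^\pi$ lie in $[0,1]$. The return from the initial distribution $\rho_0$ is $\eta(\pi)$. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^\star-\varepsilon$. Inequalities between functions hold entrywise, and $\|\cdot\|$ is the supremum norm.

We treat transitions and policies as operators:
$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad(\pi X)(s)=\sum_a\pi(a|s)X(s,a).$$
Let $\rho^\pi$ be the normalized discounted visitation distribution, and let $\rho^\pi(\cdot|s,a)$ be that of the states following $(s,a)$. Define
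$$\Gamma^\pi=\gamma P(I-\gamma\pi P)^{-1},\qquad\text{so that}\qquad(\Gamma^\pi f)(s,a)=\gamma H\,\mathbb E_{s'\sim\rho^\pi(\cdot|s,a)}f(s').$$
In particular, $\|\Gamma^\pi f\|\le H\|f\|$.

A *bonus* is a function $b:\mathcal S\to\mathbb R$. The *critic* $Q^{\pi,b}=Q^\pi+\Gamma^\pi b$ is the unique solution of
$$Q=R+\gamma P(b+\pi Q).\tag{1}$$
Its advantage is $A^{\pi,b}=Q^{\pi,b}-\pi Q^{\pi,b}$.

### 2.2 Entropy Regularization

Let $\mathrm{KL}(\pi)(s)\in[0,\ln m]$ be the divergence of $\pi(\cdot|s)$ from the uniform distribution. For a temperature $c>0$ and a table $y\in\mathbb R^{\mathcal S\times\mathcal A}$, put
$$\pi_y(a|s)\propto e^{y(s,a)/c},\qquad(\Phi y)(s)=c\ln\Big(\frac1m\sum_ae^{y(s,a)/c}\Big).$$
Then $\Phi y=\max_\pi[\pi y-c\,\mathrm{KL}(\pi)]$, and $\pi_y$ attains the maximum. The operators
$$\mathcal T_c^\pi y=R+\gamma P(\pi y-c\,\mathrm{KL}(\pi)),\qquad\mathcal T_cy=R+\gamma P\Phi y$$
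are monotone $\gamma$-contractions. Their fixed points are $Q_c^\pi=Q^{\pi,-c\mathrm{KL}(\pi)}$ and $Q_c^\star=\max_\pi Q_c^\pi$ (Geist et al., 2019). The range of $\mathrm{KL}$ gives, for $0<c'\le c$,
$$Q_c^\star\ge Q_{c'}^\star-(c-c')H\ln m,\qquad\Phi Q_c^\star\ge V^\star-cH\ln m.\tag{2}$$

## 3. The Reflective Critic

Fix a current policy $\hat\pi$, and write $\Gamma=\Gamma^{\hat\pi}$ and $r_t=\pi(a_t|s_t)/\hat\pi(a_t|s_t)$. The surrogate of Gan et al. (2024) combines the terms
$$\hat L_i(\pi,\hat\pi)=\mathbb E\big[r_0\cdots r_i\,A^{\hat\pi}(s_i,a_i)\big],\qquad0\le i<k,$$
where $(s_0,a_0)\sim\rho^{\hat\pi}$ and $(s_t,a_t)\sim\rho^{\hat\pi}(\cdot|s_{t-1},a_{t-1})$. Conditioning on the first pair gives
$$\hat L_i(\pi,\hat\pi)=(\gamma H)^{-i}\,\mathbb E_{(s_0,a_0)\sim\rho^{\hat\pi}}\big[r_0\cdot\big((\Gamma\pi)^iA^{\hat\pi}\big)(s_0,a_0)\big].$$
Thus $(\Gamma\pi)^iA^{\hat\pi}$ plays the role that the advantage plays in PPO. Our model reveals these functions at every state-action pair and for all candidate policies.

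**Definition 3.1.** An *order-$k$ method* fixes a number of rounds $T$, a bound $B$ and a precision $\xi>0$. These may depend on $\gamma,m,k,\varepsilon$, but not on $\mathcal S$. The method is then told $\mathcal S$, $R$ and $\rho_0$.

In each round it chooses a policy $\hat\pi$ and at most $B$ bonuses, each of norm at most $B$. For each bonus $b$, it receives $Q^{\hat\pi,b}$ and the maps
$$(\pi_1,\dots,\pi_i)\ \longmapsto\ \Gamma\pi_1\Gamma\pi_2\cdots\Gamma\pi_iA^{\hat\pi,b},\qquad1\le i<k.\tag{3}$$
An adversary may perturb every reported number by at most $\xi$. After $T$ rounds, the method outputs a policy. Its memory, randomness and computation are unrestricted.

Order one is the value-function setting. Let $T_k(\gamma,m,\varepsilon)$ be the least number of rounds in which some order-$k$ method finds an $\varepsilon$-optimal policy with probability at least $1/2$, on every MDP with these parameters and against every adversary.

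**Theorem 3.2.** *For all $k\ge1$, $m\ge2$, $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/16]$,*
$$T_k(\gamma,m,\varepsilon)=\Theta\left(\left\lceil\frac{H\ln(1/\varepsilon)}{k\,(1+\log_mH)}\right\rceil\right),$$
*with absolute constants. If $k$ is fixed, $\log_mH\to\infty$ and $\varepsilon\to0$, then*
$$T_k(\gamma,m,\varepsilon)=(1+o(1))\,\frac{H\ln(1/\varepsilon)}{k\log_mH}.$$

Appendix A.5 derives this from the results of the next two sections.

The precision $\xi$ may be arbitrarily small, for instance doubly exponentially small in $H$. The lower bound therefore cannot rest on an ordinary combination lock, whose signal is only exponentially small. Bonuses are restricted to states for a reason. A bonus on actions could break every tie, and order two would then reveal all of $\Gamma$ in one round, by the argument of Appendix A.3. At order one the restriction loses nothing, since a reward $b(s,a)$ can be evaluated through the state bonus $\hat\pi b$.

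## 4. Logarithmic Policy Optimization

We begin with $k=1$. Soft policy iteration replaces the table $y$ by $Q_c^{\pi_y}$. We instead move $y$ by the logarithm of the difference:
$$y\ \leftarrow\ y+h\big(Q_c^{\pi_y}-y\big),\qquad h(x)=c\ln(1+x/c).\tag{4}$$

**Lemma 4.1.** *Let $x\ge0$ be a table and let $y'=y+h(x)$.*

*(a) $\mathcal T_c^{\pi_{y'}}(y+x)\ge\mathcal T_c^{\pi_y}(y+x)$.*

*(b) If $x=Q_c^{\pi_y}-y$, then, entrywise,*
$$\mathcal T_cy'-y'\ \le\ \frac{x}{c+x}\,(\mathcal T_cy-y).$$

The proof is in Appendix A.1.

Part (a) gives monotonic improvement of the regularized value. Part (b) gives the acceleration. Fix a state-action pair and a threshold $K$. In each round, either its Bellman residual contracts by $1-1/K$, or its entry of $y$ rises by at least $c\ln K$. The entry can rise only as far as the optimal value. The temperature $c$ may be as large as the current gap divided by $H\ln m$, and $K$ may be almost as large as $H$. Each rise therefore covers about a fraction $\log_m(H)/H$ of the gap.

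Algorithm 1 lowers the temperature gradually. For $H\ge10^4$, set
$$\alpha=\frac1{\ln H},\qquad K=\frac{H}{\ln^4H}>1,\qquad J=\Big\lceil\frac{\ln(2/\varepsilon)}{\ln(1+\alpha)}\Big\rceil,\qquad c_j=\frac{(1+\alpha)^{-j}}{H\ln m}.$$
Let $\Lambda_0=H\ln m$ and $\Lambda_j=\alpha H\ln m+2$ for $j\ge1$. Finally, set
$$N_j=\Big\lceil\frac{\Lambda_j+1}{\ln K}+K\ln(4H\Lambda_j)\Big\rceil,\qquad\xi=\min_{0\le j\le J}\frac{c_j}{32H^2N_j}.$$

> **Algorithm 1: Logarithmic Policy Optimization**
>
> Initialize $y=0$. For $j=0,\dots,J$, with $c=c_j$:
>
> 1. Repeat $N_j$ times: obtain a $\xi$-accurate estimate $\hat Q$ of $Q_c^{\pi_y}$, and set $y\leftarrow y+h(\max\{\hat Q-y,0\})-3H\xi$.
> 2. If $j=J$, output $\pi_y$. Otherwise, obtain one more estimate $\hat Q$ of $Q_c^{\pi_y}$, and set $y\leftarrow\hat Q-3H\xi$.

**Theorem 4.2.** *Let $H\ge10^4$, $2\le m\le H$ and $\varepsilon\in(0,1)$. Algorithm 1 outputs an $\varepsilon$-optimal policy after at most*
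$$(1+o(1))\,\frac{H}{\log_mH}\Big(1+\ln\frac2\varepsilon\Big)$$
*evaluations. The $o(1)$ term is bounded, and it tends to zero as $H\to\infty$ uniformly in $m$ and $\varepsilon$. The precision satisfies $\xi=\Omega(\varepsilon/(H^4\ln H))$.*

The proof is in Appendix A.2.

Policy iteration does not share this gain, even with two actions. Take a corridor ending in a goal of value $1$, where each state may advance or quit for value $\varepsilon$. Starting from the policy that always quits, policy iteration repairs one state per round. It therefore needs about $H\ln(1/\varepsilon)$ rounds.

### 4.1 Acceleration by Reflection

Consider an order-one method that makes one query $(\pi,b)$ per round, with $\|b\|\le1$. Call it *tie-respecting* if $\pi(\cdot|s)$ is uniform and $b(s)=0$ at every state $s$ where each earlier answer was constant across actions. This adapts the zero-respecting methods of Carmon et al. (2020). Algorithm 1 is tie-respecting. So is policy iteration with a uniform start and uniform tie-breaking.

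**Theorem 4.3.** *A tie-respecting method with $n$ rounds and precision $\xi_0\le1$ can be simulated by an order-$k$ method with $\lceil n/k\rceil$ rounds. The simulation uses at most $n+1$ bonuses per round, each of norm at most $6H$, and precision $(\xi_0/(nH))^{O(k)}$.*

The proof is in Appendix A.3.

The idea is to divide out the advantage. Wherever $A$ distinguishes two actions, the map $\pi\mapsto\Gamma\pi A$ reveals the corresponding column of $\Gamma$. A tie-respecting method changes its policy only at states where some critic has made such a distinction, so these columns determine its next critic. That critic is itself close to a combination of the maps (3). One more ratio lets us divide by it in turn.

**Discussion of policy mirror descent.** Entropy-regularized natural policy gradient is update (4) with a linear function $h$ (Cen et al., 2022). The logarithm makes the policy update affine in the critic, as in reward-weighted updates (Dayan and Hinton, 1997). This is why Lemma 4.1(b) has no second-order error term. The lower bound of Johnson et al. (2023) concerns unregularized updates and does not apply to (4). Momentum for policy mirror descent was studied by Chelu and Precup (2024). We know of no published dimension-free guarantee that gains the factor $\log_mH$ using only a critic.

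**Discussion of multi-step RL.** Lookahead of depth $k$ gives the rate $\gamma^k$, provided that a $k$-step planning problem is solved in each round (Efroni et al., 2018; Protopapas and Barakat, 2024). Theorem 4.3, applied to policy iteration, obtains this rate from reflective critics. Applied to Algorithm 1, it obtains roughly $\gamma^{k\log_mH}$.

**Discussion of TayPO.** The maps (3) determine the first terms of the Taylor expansion of Tang et al. (2020). That series is guaranteed to converge only when $\|\pi-\hat\pi\|_1<(1-\gamma)/\gamma$. Our simulation does not sum the series and needs no such condition. Agarwal et al. (2021) showed that many derivatives of the return can be tiny at a poor policy. The preprint arXiv:2612.49488 studies which decisions are identified by derivatives at one fixed reference policy, whereas we allow adaptive rounds. For general fixed-point problems, Jang and Ryu (2026) show that higher derivatives give no acceleration.

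## 5. The Lower Bound

**Theorem 5.1.** *Let $\lambda=\max_{\tau\in\{1,2,\dots\}}\gamma^\tau(1-m^{-\tau})$. Fix an order-$k$ method with $T$ rounds, and let $\varepsilon<\lambda^{kT+1}$ and $\delta>0$. There are an MDP with $m$ actions and an adversary for which the output $\pi$ satisfies*
$$\eta(\pi)<\eta(\pi^\star)-\varepsilon$$
*with probability at least $1-\delta$. If the method uses only the zero bonus, this remains true when it also receives $\rho^{\hat\pi}$ with $\ell_1$ error $\xi$.*

The proof is in Appendix A.4.

The environment is a sequence of cliffs, each $\tau$ steps long. Falling from a cliff does not end the episode. It removes the agent's control over the next cliff, which is then crossed with probability $m^{-\tau}$. An uninformed policy crosses with the same probability. Falling therefore appears harmless until the next cliff has been learned, and each ratio uncovers only one more cliff.

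The correct actions are hidden in a large random state space, as in the contextual locks of Dann et al. (2021). The round-by-round argument follows the pattern of randomized oracle lower bounds (Woodworth and Srebro, 2016).

## 6. Concluding Remarks

With finite-precision critics and state bonuses, one round of policy optimization is worth $\Theta(k(1+\log_mH))$ steps of policy iteration in the worst case. This confirms the intuition of Gan et al. (2024) that reflection accelerates convergence, and it shows that the gain is linear in $k$.

The results concern the information in population-level critics. They give no rate for the clipped RPO algorithm, and they do not charge for the samples needed to estimate products of ratios. Algorithm 1 costs $O(|\mathcal S|m)$ operations per round beyond evaluation, but we make no efficiency claim for the simulation. It also remains open whether the factor $\log_mH$ is attainable at order one without any bonus.

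## A. Proofs

### A.1 Proof of Lemma 4.1

Write $\pi=\pi_y$ and $\pi'=\pi_{y'}$. Since $e^{y'/c}=e^{y/c}(1+x/c)$,
$$\pi'(a|s)=\pi(a|s)\,\frac{c+x(s,a)}{c+(\pi x)(s)},\qquad\Phi y'=\Phi y+h(\pi x).\tag{5}$$

(a) The function $\psi(x)=x-h(x)$ is increasing and convex on $[0,\infty)$. By (5), $\pi'$ reweights $\pi$ by an increasing function of $x$. Chebyshev's association inequality and Jensen's inequality give $\pi'\psi(x)\ge\pi\psi(x)\ge\psi(\pi x)$. Hence
$$\pi'(y+x)-c\,\mathrm{KL}(\pi')=\Phi y'+\pi'\psi(x)\ge\Phi y+\pi x=\pi(y+x)-c\,\mathrm{KL}(\pi).$$
Apply $\gamma P$ and add $R$.

(b) Let $e=\mathcal T_cy-y$. We have $y+x=\mathcal T_c^\pi(y+x)=\mathcal T_cy+\gamma P\pi x$, so $x-e=\gamma P\pi x\ge0$. Since $h$ is concave and $h(0)=0$, equation (5) gives
$$\mathcal T_cy'=\mathcal T_cy+\gamma P\,h(\pi x)\le\mathcal T_cy+h(x-e).$$
Using concavity again,
$$\mathcal T_cy'-y'\le e+h(x-e)-h(x)\le e-e\,h'(x)=\frac{x}{c+x}\,e.\qquad\blacksquare$$

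### A.2 Proof of Theorem 4.2

**Lemma A.1.** *Consider phase $j$, and write $c,\Lambda,N$ for $c_j,\Lambda_j,N_j$. Let $y_0,\dots,y_N$ be its iterates, and let $\pi_t=\pi_{y_t}$ and $Q_t=Q_c^{\pi_t}$. If*
$$y_0\le\mathcal T_cy_0\qquad\text{and}\qquad y_0\ge Q_c^\star-c\Lambda,\tag{6}$$
*then $Q_N\ge y_N\ge Q_c^\star-c/2$.*

*Proof.* We first show that $x_t=Q_t-y_t\ge0$ for all $t$. For $t=0$, this follows from $y_0\le\mathcal T_cy_0=\mathcal T_c^{\pi_0}y_0$.

Suppose that $x_t\ge0$. Then $\hat x_t=\max\{\hat Q_t-y_t,0\}$ is within $\xi$ of $x_t$. The shift by $3H\xi$ does not change the policy, so Lemma 4.1(a), applied to $\hat x_t$, gives
$$\mathcal T_c^{\pi_{t+1}}Q_t\ge\mathcal T_c^{\pi_t}Q_t-2\xi=Q_t-2\xi.$$
Thus $Q_{t+1}\ge Q_t-2H\xi$. Since $h(x)\le x$, we get $y_{t+1}\le Q_t+\xi-3H\xi\le Q_{t+1}$.

The function $h$ is $1$-Lipschitz on $[0,\infty)$, so $\|y_{t+1}-y_t-h(x_t)\|\le4H\xi$. Summing and using $y_N\le Q_N\le Q_c^\star$ gives
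$$\sum_{t<N}\ln(1+x_t/c)\le\Lambda+4HN\xi/c\le\Lambda+1.\tag{7}$$
Let $e_t=\mathcal T_cy_t-y_t$. The residual is $2$-Lipschitz in $y$, so Lemma 4.1(b) gives
$$e_{t+1}\le\frac{x_t}{c+x_t}\,e_t+8H\xi.$$
Also $e_0\le Q_c^\star-y_0\le c\Lambda$, because $y_0\le Q_c^\star$.

Fix a state-action pair. By (7), at most $(\Lambda+1)/\ln K$ steps have $1+x_t/c>K$. The other steps number at least $K\ln(4H\Lambda)$, and each has $x_t/(c+x_t)\le1-1/K$. Therefore
$$e_N\le\frac{c\Lambda}{4H\Lambda}+8HN\xi\le\frac c{2H}.$$
Since $\mathcal T_c$ is a monotone $\gamma$-contraction, $y_N\ge Q_c^\star-c/2$. $\blacksquare$

**Every phase satisfies (6).** In phase $0$, we have $y_0=0\le R=\mathcal T_{c_0}0$ and $Q_{c_0}^\star\le1=c_0\Lambda_0$.

Suppose that (6) holds in a phase with temperature $c$. The next phase has $c'=c/(1+\alpha)$ and starts at $y'=\hat Q_N-3H\xi$. Since $\mathcal T_{c'}Q_N\ge\mathcal T_c^{\pi_N}Q_N=Q_N$,
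$$\mathcal T_{c'}y'\ge Q_N-\gamma(3H+1)\xi\ge Q_N-(3H-1)\xi\ge y'.$$
By Lemma A.1, inequality (2) and $c\le2c'$,
$$y'\ge Q_c^\star-c/2-4H\xi\ge Q_c^\star-c\ge Q_{c'}^\star-c'(\alpha H\ln m+2).$$
So (6) holds in the next phase.

**Accuracy.** The true value of a policy is at least its regularized value. In the last phase, Lemma A.1 and (2) give
$$V^{\pi_N}\ge\pi_NQ_N-c_J\mathrm{KL}(\pi_N)\ge\Phi y_N\ge V^\star-c_JH\ln m-c_J/2.$$
This is at least $V^\star-\varepsilon$, because $c_JH\ln m\le\varepsilon/2$ and $H\ln m\ge1$.

**Number of evaluations.** We have $\ln K=(1-o(1))\ln H$. Since $m\le H$, we also have $K\ln(4H\Lambda_j)=O(H/\ln^3H)$. Hence
$$N_0+1=(1+o(1))\frac{H\ln m}{\ln H},\qquad N_j+1=(1+o(1))\frac{H\ln m}{\ln^2H}\quad(j\ge1).$$
Moreover, $J=(1+o(1))\ln H\cdot\ln(2/\varepsilon)$. Summing over the phases gives the stated count. The bound on $\xi$ follows from $N_j=O(H)$ and $c_J\ge\varepsilon/(4H\ln m)$. $\blacksquare$

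### A.3 Proof of Theorem 4.3

Equation (1) gives the following rule for changing policies:
$$Q=Q^{\pi,b}\quad\Longleftrightarrow\quad Q=Q^{\hat\pi,f}\ \text{ with }\ f=b+(\pi-\hat\pi)Q.\tag{8}$$
Let $(\pi_j,b_j)$, $0\le j<n$, be the simulated queries. Write $Q_j=Q^{\pi_j,b_j}$, so that $\|Q_j\|\le2H$. The *span* of a table at a state is its maximum over actions minus its minimum. Set
$$\theta=\frac{\xi_0}2,\qquad\delta=\frac{\theta}{12H},\qquad\kappa=\frac{10H}\theta,\qquad\xi=\frac{\delta}{10H^2(3n\kappa)^k}.$$

We will construct estimates with $\|\hat Q_j-Q_j\|\le\delta$. Let $W_j$ be the set of states where $\hat Q_j$ has span greater than $\theta$. We pass $\hat Q_j$ to the simulated method after replacing each row outside $W_j$ by its mean. This answer has error at most $\theta+\delta\le\xi_0$. Since the method is tie-respecting, $\pi_j$ is uniform and $b_j=0$ outside $U_j=\bigcup_{i<j}W_i$.

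It remains to show that one round produces $\hat Q_t,\dots,\hat Q_{t+k-1}$ from the earlier estimates.

**The query.** Choose $\hat\pi=\pi_t$, with the bonuses $0$, $b_t$, and $b_i+(\pi_i-\hat\pi)\hat Q_i$ for $i<t$. Their norms are at most $6H$. The answer for $b_t$ is $\hat Q_t$.

An *expression* is an explicit linear combination of this round's critics and values of the maps (3). Its *depth* is the largest $i$ that it uses in (3), with critics having depth zero. Its *weight* is the sum of the absolute values of its coefficients. The answers estimate an expression of weight $w$ with error at most $w\xi$.

If $X$ is an expression of depth $d\le k-2$ and weight $w$, then $\Gamma(\pi'-\pi'')X$ is an expression of depth at most $d+1$ and weight at most $2w$. For the critics, this uses $(\pi'-\pi'')Q^{\hat\pi,b}=(\pi'-\pi'')A^{\hat\pi,b}$.

**The invariant.** For each completed index $i$, we keep an expression $X_i$ of depth at most $d_i=\max\{0,i-t\}$ and weight at most $(3n\kappa)^{d_i}$. Its estimate $\hat X_i$ has span at least $\theta/2$ on $W_i$.

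For $i\le t$, take the critic of the corresponding bonus. If $i=t$, its estimate is $\hat Q_t$. If $i<t$, then (8) shows that this critic is within $2H\delta$ of $Q_i$. Thus $\|\hat X_i-\hat Q_i\|\le2H\delta+\xi+\delta\le\theta/4$, and the span condition follows.

**Applying $\Gamma$.** Let $t<j<t+k$, and put $w=(3n\kappa)^{j-1-t}$. Take any $f$ supported on $U_j$ with $\|f\|\le5H$. Split it as $f=\sum_{i<j}f_i$ with disjoint supports, where $f_i$ is supported on $W_i$. Since $|f_i|/\kappa\le\theta/2$, there are policies with
$$\kappa(\pi_i'-\pi_i'')\hat X_i=f_i.$$
The expression
$$X(f)=Q^{\hat\pi}+\kappa\sum_{i<j}\Gamma(\pi_i'-\pi_i'')X_i$$
has depth at most $j-t$ and weight at most $1+2n\kappa w\le3n\kappa w$. It is within $2Hn\kappa w\xi$ of $Q^{\hat\pi}+\Gamma f=Q^{\hat\pi,f}$. Its estimate $Z(f)$ therefore satisfies
$$\|Z(f)-Q^{\hat\pi,f}\|\le(2H+3)n\kappa w\xi\le\delta':=\frac\delta{5H}.\tag{9}$$

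**Evaluating $\pi_j$.** Choose any $f$ supported on $U_j$, with $\|f\|\le5H$, such that
$$\|f-b_j-(\pi_j-\hat\pi)Z(f)\|\le2\delta'.$$
This condition involves only known quantities. It has a solution: $f=b_j+(\pi_j-\hat\pi)Q_j$ is supported on $U_j$, has norm at most $5H$, and satisfies the condition by (8) and (9).

For the chosen $f$, (8) and (9) show that $Q^{\hat\pi,f}$ is the critic of $\pi_j$ with a bonus within $4\delta'$ of $b_j$. Hence
$$\|Z(f)-Q_j\|\le\delta'+4H\delta'\le\delta.$$
Set $\hat Q_j=Z(f)$ and $X_j=X(f)$. The invariant holds for $j$, which completes the induction. $\blacksquare$

### A.4 Proof of Theorem 5.1

Let $\tau$ attain the maximum in $\lambda$, and put $p=m^{-\tau}$ and $n=kT+1$.

**The environment $M$.** There are $n$ stages, visited in the order $n,n-1,\dots,1$. Each consists of $\tau$ layers of $D$ states, where $D$ is a large multiple of three. They are followed by an absorbing goal with reward $1-\gamma$ and an absorbing sink. All other rewards are zero.

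Each layer is split uniformly at random into three equal classes: *controlled*, *pass* and *fail*. Each controlled state $s$ has a uniformly random key $a^\star(s)\in\mathcal A$. All these choices are independent, and they form the hidden data.

A pair $(s,a)$ *succeeds* if $s$ is a pass state, or if $s$ is controlled and $a=a^\star(s)$. Within a stage, a successful pair leads to a uniform state of the same class in the next layer. Any other pair leads to a uniform fail state of the next layer. From the last layer of stage $i$, successful pairs lead to the distribution $\nu_{i-1}^+$ and all other pairs lead to $\nu_{i-1}^-$. These *entry laws* are as follows.

- $\nu_0^+$ is the goal and $\nu_0^-$ is the sink.
- For $i\ge1$, $\nu_i^+$ is uniform on the controlled class of the first layer of stage $i$.
- For $i\ge1$, $\nu_i^-$ spreads mass $p$ uniformly on the pass class of that layer, and mass $1-p$ uniformly on its fail class.

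The initial distribution is $\rho_0=\nu_n^+$. Since the method is told $\rho_0$, we fix the classes of the very first layer publicly. Its keys remain hidden. No transition enters this layer, so $\Gamma f$ does not depend on the values of $f$ there.

Let $v_i^\pm$ be the optimal values from $\nu_i^\pm$. By induction, success is optimal and
$$v_i^+=\gamma^\tau v_{i-1}^+,\qquad v_i^-=\gamma^\tau\big(pv_{i-1}^++(1-p)v_{i-1}^-\big),\qquad v_i^+-v_i^-=\lambda^i.\tag{10}$$

**Truncation and balance.** For $1\le j<n$, let $M_j$ agree with $M$ on stages $1,\dots,j$ and on the absorbing states. In higher stages, every action leads uniformly to the next layer, except that the last layer of stage $j+1$ leads to $\nu_j^+$. Thus $M_j$ depends only on the hidden data of stages at most $j$. Let $\Gamma_j$ be its operator $\Gamma^{\hat\pi}$. On each layer above stage $j$, the table $\Gamma_jf$ is constant over states and actions.

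Fix $\zeta>0$. We use two notions of balance.

- A policy $\pi$ is *balanced above $j$* if, on every layer above stage $j$, the average of $\pi(a^\star(s)|s)$ over controlled states is within $\zeta$ of $1/m$.
- A function $f$ is *balanced above $j$* if, on every such layer except the very first, each class average of $f$ is within $\zeta$ of its layer average.

Below, the constants in $O(\zeta)$ may depend on $\gamma,m,k,T,B$ and a bound on $\|f\|$, but not on $D$.

**Lemma A.2.** *Let $0\le j\le n-2$. If $\hat\pi$ and $f$ are balanced above $j$, then $\|\Gamma f-\Gamma_{j+1}f\|=O(\zeta)$.*

*Proof.* The two tables agree on stages at most $j+1$ and on the absorbing states, since these form a closed set on which $M$ and $M_{j+1}$ coincide. Let $V=f+\hat\pi\Gamma f$, so that $\Gamma f=\gamma PV$.

Run $\hat\pi$ through stage $j+1$ from either entry law. At each layer, the state distribution is a mixture of uniform distributions on classes. So the mean of $f$ is within $\zeta$ of its layer average. From $\nu_{j+1}^-$, the stage ends in success with probability $p$. From $\nu_{j+1}^+$, this probability is a product of $\tau$ numbers in $[0,1]$, each within $\zeta$ of $1/m$, so it is within $\tau\zeta$ of $p$. The means of $V$ under the two entry laws therefore differ by $O(\zeta)$. This proves the claim on the last layer of stage $j+2$.

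Now suppose that the claim holds on a layer above stage $j+1$, other than the very first. Let $q$ be the constant value of $\Gamma_{j+1}f$ there, and let $\bar f$ be the layer average of $f$. Every class average of $V$ is $\bar f+q+O(\zeta)$. Every transition into the layer is a mixture of uniform distributions on classes. On the preceding layer, we thus have $\Gamma f=\gamma(\bar f+q)+O(\zeta)$ and $\Gamma_{j+1}f=\gamma(\bar f+q)$. Induction over the layers finishes the proof. $\blacksquare$

**Ideal answers.** In round $t\in\{1,\dots,T\}$, put $d=k(t-1)$. The reward depends only on the state, so $Q^{\hat\pi,b}=R+\Gamma(R+b)$. Define the ideal critic and advantage by
$$\tilde Q=R+\Gamma_{d+1}(R+b),\qquad\tilde A=\tilde Q-\hat\pi\tilde Q.$$
Define the ideal version of (3) by
$$\Gamma_{d+i+1}\pi_1\,\Gamma_{d+i}\pi_2\cdots\Gamma_{d+2}\pi_i\,\tilde A.$$
All these answers depend only on the query and on the hidden data of stages at most $d+k=kt$.

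Suppose that $\hat\pi$ and the bonuses are balanced above $d$. Lemma A.2 shows that $\tilde Q$ and $\tilde A$ have error $O(\zeta)$.

Let $Y$ be an ideal table with $i-1$ policy arguments, where $1\le i<k$ and $Y=\tilde A$ for $i=1$. Let $X$ be its true counterpart. The table $Y$ is bounded independently of $D$, and it is constant on each layer above stage $d+i$. Hence $\pi Y$ is balanced above $d+i$ for *every* policy $\pi$. Lemma A.2 gives
$$\|\Gamma\pi X-\Gamma_{d+i+1}\pi Y\|\le H\|X-Y\|+O(\zeta).$$
By induction, all ideal answers have error $O(\zeta)$, uniformly over the policy arguments. Choose $\zeta$, independently of $D$, so that this error is at most $\xi$ and $\tau\zeta<\lambda^n-\varepsilon$.

**The queries are balanced.** Run the method on the ideal answers. Its query in round $t$ depends only on its random seed and on stages at most $k(t-1)$. It is therefore independent of the hidden data of all higher stages. Likewise, its output is independent of the keys of stage $n$.

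Conditionally on a query, each average in the definition of balance has the required mean and variance $O((1+B^2)/D)$. The same holds for the output on stage $n$. The number of averages does not depend on $D$. By Chebyshev's inequality and a union bound, for large $D$ the following holds with probability at least $1-\delta$: every query is balanced above its value of $d$, and the output is balanced above $n-1$.

The adversary returns the ideal answers whenever they are $\xi$-accurate, and the exact answers otherwise. On the event above, the actual run equals the ideal run. The output then succeeds in stage $n$ with probability at most $p+\tau\zeta$. By (10),
$$\eta(\pi)\le v_n^-+\tau\zeta=\eta(\pi^\star)-\lambda^n+\tau\zeta<\eta(\pi^\star)-\varepsilon.$$
Averaging over the hidden data gives a fixed MDP on which this has probability at least $1-\delta$.

**Visitation distributions.** With only the zero bonus, the argument uses only the randomness of the keys, so all classes may be made public. The state distribution $\rho^{\hat\pi}$ is uniform on each class. The masses of the classes and absorbing states are polynomials in the averages of $\hat\pi(a^\star(s)|s)$, with coefficients independent of $D$. Replace these averages by $1/m$ above stage $d$. This gives an ideal answer with $\ell_1$ error $O(\zeta)$ that reveals no further keys, and the same argument applies. $\blacksquare$

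### A.5 Proof of Theorem 3.2

**Lower bound.** For $\tau=\lceil\log_mH\rceil$, we have $1-m^{-\tau}\ge\gamma$. Hence
$$\ln\frac1\lambda\le(\tau+1)\ln\frac1\gamma\le\frac{2+\log_mH}{H-1}.$$
Theorem 5.1 gives
$$kT_k+1\ge\frac{\ln(1/\varepsilon)}{\ln(1/\lambda)}\ge\frac{(H-1)\ln(1/\varepsilon)}{2+\log_mH}.\tag{11}$$
Since $\lambda\ge\gamma(1-1/m)\ge1/4$ and $\varepsilon\le1/16$, the middle term is at least $2$. Thus $T_k\ge1$, and $kT_k$ is at least half of the right side. This proves the lower bound up to constants. Inequality (11) also gives the asymptotic lower bound.

**Upper bound.** Suppose that $H\ge10^4$ and $m\le H$. In Algorithm 1, a row of $y$ stays constant as long as all answers in that row are constant. Its policy is then uniform there, and its bonus $-c\,\mathrm{KL}(\pi_y)$ is zero there. The bonus always has norm at most $1/H$. So Algorithm 1 is tie-respecting, and Theorems 4.2 and 4.3 give both upper bounds.

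In the remaining cases, $1+\log_mH\le15$, and we use policy iteration with a uniform start and uniform tie-breaking. With a $\xi_0$-accurate critic,
$$\pi_{t+1}Q^{\pi_t}\ge\max_aQ^{\pi_t}(\cdot,a)-2\xi_0\ge V^{\pi_t}-2\xi_0.$$
Hence $V^{\pi_{t+1}}\ge V^{\pi_t}-2H\xi_0$, and therefore
$$V^{\pi_{t+1}}\ge\pi_{t+1}Q^{\pi_t}-2\gamma H\xi_0\ge\max_aQ^{\pi_t}(\cdot,a)-2H\xi_0.$$
It follows that $\|V^\star-V^{\pi_n}\|\le\gamma^n+2H^2\xi_0$. Take $n=\lceil H\ln(2/\varepsilon)\rceil$ and $\xi_0=\varepsilon/(4H^2)$, and apply Theorem 4.3. $\blacksquare$
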